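# Stabilize Surely, Then Learn: The Price of Worst-Case Exponential Stability in Adaptive LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive LQR when no stabilizing controller is given. Fisher and Annaswamy (2025) obtain stability without exploration and regret $\tilde O(\sqrt T)$, with high probability and for matched uncertainties. We give an algorithm with expected regret $O(\sqrt T)$ on any compact set of controllable plants. It is exponentially stable for *every* disturbance sequence and from *every* starting time, with or without exploration. We also determine the price of this guarantee. If the optimal gain destabilizes some admissible plant, then under nondegenerate Gaussian noise every controller with fixed stability constants has linear regret almost surely. A stability gain $\gamma$ with no offset costs $\exp(-(\kappa+o(1))\ln^2\gamma)$ per step, for an explicit constant $\kappa$, and our algorithm attains this exponent. The least such gain compatible with square-root regret is therefore $\exp\big((1+o(1))\sqrt{\ln T/(2\kappa)}\big)$.

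## 1 Introduction

Adaptive controllers have long been judged in two ways. Robust adaptive control asks for bounds on the state that hold under arbitrary disturbances (Miller, 2017; Miller and Shahab, 2018). The adaptive LQR literature assumes random noise and asks for small regret, for which the optimal order is $\sqrt T$ (Abbasi-Yadkori and Szepesvári, 2011; Mania et al., 2019; Simchowitz and Foster, 2020). Fisher and Annaswamy (2025) connect the two through direct model-reference adaptive control (MRAC). Their main result, Theorem 3, gives regret $\tilde O(\sqrt T)$ for a controller whose stability needs neither an initial stabilizing gain nor exploration. It has three limitations:

(i) both stability and regret are guaranteed only on the event that a confidence set contains the true parameter, and that event depends on the noise model being correct;

(ii) the uncertainty must be matched, with the input gain in a known convex set of invertible matrices; and

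(iii) the bound carries logarithmic factors and does not control the expected regret.

This paper removes all three. The main contribution concerns (i). We show that unconditional exponential stability conflicts with low regret, and we find the sharp exponent of the trade-off.

### 1.1 Problem statement

The plant is
$$x_{t+1}=A_*x_t+B_*u_t+w_{t+1}=\Theta_*\phi_t+w_{t+1},\tag{1}$$
with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, regressor $\phi_t=[x_t^\top,u_t^\top]^\top$ and deterministic $x_0$.

**Assumption 1 (Parameter Set).** $\Theta_*=[A_*,B_*]$ belongs to a known compact set $S$ of controllable pairs.

**Remark 1.** The setting of Fisher and Annaswamy (2025), which we call the *matched case*, is
$$S=\{[A_m,0]+B_m\vartheta:\ \vartheta=[\vartheta_A,\vartheta_B]\in S_\vartheta\}.$$
Here $(A_m,B_m)$ is known and controllable, $B_m$ has full column rank, $S_\vartheta$ is compact and convex, and $\vartheta_B$ is invertible throughout $S_\vartheta$. Each such plant is feedback equivalent to $(A_m,B_m)$, so Assumption 1 holds.

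**Assumption 2 (Noise).** The $w_t$ are i.i.d., zero-mean and sub-Gaussian, with covariance $\Sigma_w\ne0$.

Assumption 1 is in force throughout. Assumption 2 is used only in probabilistic statements. Let $V$ be the range of $\Sigma_w$ and let $d=\dim V$. The next assumption is used only where it is named.

**Assumption 3 (Noise Density).**
(i) $w_t$ has a bounded density on $V$.
(ii) This density is bounded below by a positive constant near the origin, and $V$ contains the columns of $B_*$ and of $\Theta-\Theta_*$ for all $\Theta\in S$.

**Remark 2.** Nondegenerate Gaussian noise satisfies Assumption 3, as does uniform noise on a ball. In the matched case, so does any Gaussian noise with $V\supseteq\operatorname{range}B_m$.

Fix $Q,R\succ0$. Let $K_\Theta$ be the LQR gain of $\Theta$, let $K_*=K_{\Theta_*}$, and let $P_*$ solve the Riccati equation of $\Theta_*$. With $J_*=\operatorname{Tr}(P_*\Sigma_w)$, the regret is
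$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t-J_*\big).$$

Any trajectory can be explained by any plant $\Theta$, using the disturbance $w_s(\Theta)=x_s-\Theta\phi_{s-1}$. For $\tau\le t$ and $\nu>0$, put
$$N_{\tau,t}(\Theta,\nu)=\nu^{t-\tau}\|x_\tau\|+\sum_{s=\tau+1}^{t}\nu^{t-s}\|w_s(\Theta)\|.$$
The designer fixes a decay rate $\lambda\in(0,1)$.

**Definition 1 (Sure Stability).** Let $\gamma_t\ge1$ and $\beta_t\ge0$ be deterministic and nondecreasing. A causal controller is *surely stable with gain $\gamma_t$ and offset $\beta_t$* if
$$\|x_t\|\le\gamma_tN_{\tau,t}(\Theta,\lambda)+\beta_t\qquad\text{for all }\Theta\in S\text{ and }0\le\tau\le t,\tag{2}$$
for every sequence of states and every outcome of the controller's randomization.

Equivalently, every plant in $S$ obeys an exponential input-to-state bound under every disturbance. With constant gain and no offset, (2) is a linear-like convolution bound in the sense of Miller and Shahab (2018).

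The price of (2) is governed by two numbers:
$$\mu=\max_{[A,B]\in S}\operatorname{spr}(A+BK_*),\qquad \kappa=d\,\frac{\ln_+\mu+\tfrac12\ln(1/\lambda)}{\ln^2(\mu/\lambda)}.\tag{3}$$
We set $\kappa=\infty$ if $\mu\le\lambda$. If no single gain stabilizes all of $S$, which is the case of interest, then $\mu\ge1$ and $\kappa$ is finite.

### 1.2 Organization of the paper

Section 2 collects standard tools, and Section 3 constructs an adaptive stabilizer. Section 4 presents the algorithm. Section 5 states the stability theorem, the regret bound and the matching lower bound, and Section 6 works out an example. Sections 7–9 cover related work, open problems and conclusions. Proofs are in the appendices.

### 1.3 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\operatorname{spr}$ for the spectral radius, $\dagger$ for the pseudoinverse, $\|v\|_H^2=v^\top Hv$ and $\ln_+y=\max\{\ln y,0\}$. The history up to and including the choice of $u_t$ is $\mathcal F_t$.

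Positive constants $c,C$ may change from line to line. They never depend on time or on the schedules $\gamma_t,\beta_t$. In Proposition 1, Theorem 1 and Corollary 1 they depend only on the design data $S,Q,R,\lambda$. Elsewhere they may also depend on $\Theta_*$, $x_0$, the noise law and the exponents named in the statement.

## 2 Preliminaries

### 2.1 Facts on LQR and martingales

The map $\Theta\mapsto K_\Theta$ is analytic on the controllable pairs (Delchamps, 1984), and hence Lipschitz on $S$. By Cauchy's integral formula, a compact set of matrices $F$ with $\operatorname{spr}F<\nu$ satisfies $\|F^i\|\le C\nu^i$ uniformly.

Put $H=R+B_*^\top P_*B_*$ and $v_t=u_t-K_*x_t$. Completing the square in the Riccati equation gives, for any controller,
$$\mathrm{Regret}(T)=\sum_{t<T}\|v_t\|_H^2+x_0^\top P_*x_0-x_T^\top P_*x_T+M_T,\tag{4}$$
where
$$M_T=\sum_{t<T}\big(2w_{t+1}^\top P_*\Theta_*\phi_t+w_{t+1}^\top P_*w_{t+1}-J_*\big).$$
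The increments of $M_T$ have conditional mean zero and conditional variance at most $C(1+\|\phi_t\|^2)$. The martingale strong law (Chow, 1965) therefore gives
$$M_T=o\big(\sqrt{U_T}\ln U_T\big)\quad\text{a.s.},\qquad U_T=\sum_{t<T}(1+\|\phi_t\|^2).\tag{5}$$

### 2.2 Concatenating exponential bounds

The following form of the average dwell-time argument (Hespanha and Morse, 1999) is proven in Appendix A.

**Lemma 1.** *Let $0<\nu_1<\nu$ and $b\ge1$. There are $L$ and $C$, depending only on these numbers, with the following property. Let $\tau=s_0<\dots<s_q=t$, and suppose that $\|x_{s_i}\|\le bN_{s_{i-1},s_i}(\Theta,\nu_1)$ for $1\le i\le q$. Suppose also that*
$$\#\{i\ge1:s_i\ge s\}\le6+2\sqrt{t-s}+2(t-s)/L\qquad\text{for }\tau\le s\le t.\tag{6}$$
*Then $\|x_t\|\le CN_{\tau,t}(\Theta,\nu)$.*

## 3 Adaptive control under arbitrary disturbances

We first need a controller that stabilizes every plant in $S$ without exploration and without regard to cost. We call it the *stabilizer*.

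In the matched case we use direct MRAC with a deadbeat reference model. Choose $K_m$ so that $A_m+B_mK_m$ is nilpotent. The input $u_t$ is the solution of $\hat\vartheta_t\phi_t=K_mx_t$, and the adaptive law is
$$\hat\vartheta_{t+1}=\operatorname{proj}_{S_\vartheta}\left(\hat\vartheta_t+\frac{\big(B_m^\dagger(x_{t+1}-A_mx_t)-\hat\vartheta_t\phi_t\big)\phi_t^\top}{\|\phi_t\|^2}\right).\tag{7}$$
The projection is in the Frobenius norm, and no update is made when $\phi_t=0$. This is the law of Fisher and Annaswamy (2025) with a fixed projection set and the unregularized normalization of Miller (2017).

For general $S$ we use switching, following Fu and Barmish (1986). Each plant has a deadbeat gain, and a nilpotent matrix has arbitrarily small norm in suitable coordinates. By compactness there are finitely many gains $K_j$ and norms $|\cdot|_j$ such that each $[A,B]\in S$ satisfies $|A+BK_j|_j\le\lambda/4$ for some $j$. The stabilizer applies $u_t=K_jx_t$ and advances $j$ cyclically whenever $|x_{t+1}|_j>\frac\lambda2|x_t|_j$.

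**Proposition 1.** *Both stabilizers satisfy $\|u_t\|\le C\|x_t\|$. If the stabilizer is in control during $[\tau,t)$, starting from any internal state, then $\|x_t\|\le CN_{\tau,t}(\Theta,\lambda/2)$ for every $\Theta\in S$.*

Bounds of this type are known. Appendix A gives a short proof for completeness.

## 4 Adaptive LQR algorithm and discussion

The algorithm normally applies the certainty-equivalent gain. Occasional probes improve the estimate, and a monitor decides when to call the stabilizer.

**Probes.** Probe $k\ge1$ starts at $t_k=(n+1)k^2$ and lasts $n+1$ steps. It applies $u_{t_k}=\|x_{t_k}\|\xi_k$, where $\xi_k$ is drawn independently and uniformly from $\{\pm1\}^m$, and then $n$ zero inputs. When it ends we compute, for $1\le j\le n+1$,
$$\hat G_j=\left(\sum_{i\le k}\frac{\|x_{t_i}\|}{1+\|x_{t_i}\|}\right)^{-1}\sum_{i\le k}\frac{x_{t_i+j}\,\xi_i^\top}{1+\|x_{t_i}\|},\tag{8}$$
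with $\hat G_j=0$ if the first sum vanishes. The new estimate $\hat\Theta$ is a point of $S$ nearest in Frobenius norm to
$$\big[\,[\hat G_2,\dots,\hat G_{n+1}][\hat G_1,\dots,\hat G_n]^\dagger,\ \hat G_1\,\big].\tag{9}$$
This adapts the random-sign estimator of Hazan et al. (2020).

**Monitor.** Let $C_0$ be the constant in Theorem 1 and $L_0$ the integer in Lemma 3(i). Both depend only on the design data. Set
$$g_t=\min\{\gamma_t/C_0,\ t+1\},\qquad h_t=\min\{\beta_t/C_0,\ t\},\qquad L_t=L_0+\lceil\ln^2g_t\rceil,$$
and
$$\underline N_t=\min_{\Theta\in S}\ \min_{0\le j\le\min\{L_t,t\}}\left(\mathbf 1_{\{j<L_t\}}\lambda^j\|x_{t-j}\|+\sum_{i=0}^{j-1}\lambda^i\|w_{t-i}(\Theta)\|\right).\tag{10}$$
Taking $j=\min\{t-\tau,L_t\}$ shows that
$$\underline N_t\le N_{\tau,t}(\Theta,\lambda)\qquad\text{for all }\tau\le t\text{ and }\Theta\in S.\tag{11}$$

> **Algorithm 1: Monitored adaptive LQR**
>
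> **Require:** $S,Q,R,\lambda$; nondecreasing schedules $\gamma_t\ge C_0$ and $\beta_t\ge0$; any initial $\hat\Theta\in S$.
>
> For $t=0,1,2,\dots$:
> 1. Measure $x_t$. If a probe has just ended, update $\hat\Theta$ by (8)–(9).
> 2. If $\|x_t\|>g_t\underline N_t+h_t$, raise an *alarm* and mark the steps $t,\dots,t+L_t-1$ as *guarded*.
> 3. If $t$ belongs to a probe, apply the probe input.
> 4. Otherwise, if $t$ is guarded, run the stabilizer for one step.
> 5. Otherwise take a *nominal* step, $u_t=K_{\hat\Theta}x_t$.

The monitor tests (2) against all of $S$, including plants that the data have long since made unlikely. This makes stability independent of the noise model. With $\beta_t=0$ it needs no information about the noise level.

In the matched case the projections are convex, and (10) consists of at most $L_t+1$ convex programs. For the schedules singled out below, $L_t$ is constant or $O(\ln t)$. One Riccati equation is solved per probe. We make no claim of efficiency for general $S$.

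## 5 Analysis of Algorithm 1

We begin with stability, which is proven in Appendix B.1.

**Theorem 1.** *There is $C_0\ge1$ such that, for all nondecreasing $\gamma_t\ge C_0$ and $\beta_t\ge0$, Algorithm 1 is surely stable with gain $\gamma_t$ and offset $\beta_t$, and $\|u_t\|\le C_0\|x_t\|$. This remains true if any or all of the probes are omitted.*

Since (2) holds from every $\tau$, it applies immediately after an abrupt change of the plant within $S$. It also gives robustness to drift and to unmodeled dynamics.

**Corollary 1.** *Apply Algorithm 1 to $x_{t+1}=\Theta_t\phi_t+\Delta_t+w_{t+1}$, where $\Theta_t\in S$, $\|\Theta_{t+1}-\Theta_t\|\le\epsilon$, $\|\Delta_t\|\le\epsilon\max_{s\le t}\|\phi_s\|$ and $\|w_t\|\le W$. There is $c>0$ such that, if $\epsilon\gamma_T\ln(4\gamma_T)\le c$, then*
$$\max_{t\le T}\|x_t\|\le2\gamma_T\Big(\|x_0\|+\frac W{1-\lambda}\Big)+2\beta_T.$$

Our main upper bound is proven in Appendix B.

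**Theorem 2.** *Consider Algorithm 1 in either of two cases.*

*(a) $\gamma_t\equiv C_0$. Put $\pi_t=\exp(-c\beta_t^2)$ for a sufficiently small constant $c>0$.*

*(b) Assumption 3(i) holds. Put $\pi_t=\exp(-\kappa'\ln^2\gamma_t)$ for any fixed $\kappa'\in(0,\kappa)$.*

*Then, for all $T\ge1$,*
$$\mathbb E\,|\mathrm{Regret}(T)|\le C\sqrt T+C\sum_{t<T}\pi_t.$$
*If $\sum_t\pi_t<\infty$, then with probability one there are finitely many alarms and $\mathrm{Regret}(T)=O(\sqrt T\ln^2T)$.*

Take case (a) with $\beta_t=b\sqrt{\ln(t+1)}$ and $b$ large. This gives the regret rate of Fisher and Annaswamy (2025, Theorem 3) with probability one, gives $O(\sqrt T)$ in expectation, and adds sure stability, all without matching. In the excluded case $\Sigma_w=0$, Theorem 1 with constant gain and no offset gives bounded total cost.

The next result, proven in Appendix C, shows that the second term in Theorem 2 is unavoidable. It applies to each individual plant, and even to controllers that know $\Theta_*$ and the noise law.

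**Theorem 3.** *Let Assumption 3 hold, let $\mu>\lambda$, and fix $\kappa'>\kappa$. Consider any surely stable controller, possibly randomized. Suppose that either $\beta_t\equiv0$, or the noise is Gaussian and $\mu>1$. Then*
$$\mathbb E\,\mathrm{Regret}(T)\ge cT\exp\big(-\kappa'\ln^2\gamma_T-C\beta_T^2\big)-C\qquad\text{for all }T\ge1,$$
*with constants independent of the controller. If $\gamma_t\equiv\gamma$ and $\beta_t\equiv\beta$, then with probability one*
$$\liminf_{T\to\infty}\frac{\mathrm{Regret}(T)}T\ge c\exp\big(-\kappa'\ln^2\gamma-C\beta^2\big).$$

For Gaussian noise and $\mu>1$, expected regret $\tilde O(\sqrt T)$ thus requires $\ln\gamma_T+\beta_T\ge c\sqrt{\ln T}$ for large $T$. By Theorem 2, growth of this order in either quantity alone is enough. Without an offset, substitution in the two theorems gives the exact threshold.

**Corollary 2.** *Let Assumption 3 hold, $\mu>\lambda$, $\beta_t\equiv0$ and $\gamma_t=C_0\exp\big(\theta\sqrt{\ln(t+1)}\big)$ with $\theta>0$.*

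*(i) If $\kappa\theta^2>1/2$, Algorithm 1 has expected regret $O(\sqrt T)$.*

*(ii) If $\kappa\theta^2\le1/2$, its expected regret is $T^{1-\kappa\theta^2+o(1)}$. No controller satisfying (2) with this gain and offset has a smaller exponent.*

The algorithm does not use $\kappa$. A value of $\theta$ that achieves (i) for all $\Theta_*\in S$ can be chosen from $S$ alone, because $\mu$ is bounded and $d\ge1$.

The proofs rest on one picture. Suppose $\mu\ge1$, and let $\Theta'$ attain the maximum in (3). Under $K_*$, the free response of $\Theta'$ violates (2) after about $D=\ln\gamma/\ln(\mu/\lambda)$ steps. Noise acting on the true plant occasionally imitates this response, and a surely stable controller must then depart from $K_*$.

The most likely imitation starts at size $\mu^{-D}$, ends at size one, and is accurate to within $\mu^{-D}\lambda^i$ at step $i$. Its probability is about
$$\prod_{i<D}(\mu^{-D}\lambda^i)^d\approx\exp(-\kappa\ln^2\gamma).$$
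Appendix C shows that no controller can avoid these events. Appendix B shows that, on the logarithmic scale, the monitor raises alarms no more often than this.

## 6 Example

Take $n=m=1$, $S=[-2,2]\times[1,2]$, $\Theta_*=[0,3/2]$, Gaussian noise and $\lambda=1/2$. This is a matched family with no common stabilizing gain. Here $K_*=0$, $\mu=2$ and $\kappa=3/(8\ln2)$.

Every controller that satisfies (2) with a fixed gain and offset has linear regret. Without an offset, the critical gain for square-root regret is given by
$$\log_2\gamma_T=(1+o(1))\sqrt{\tfrac43\log_2T}.$$
This is an asymptotic statement. We have not optimized $C_0$, which may be large, and we report no simulations.

## 7 Related work

**Regret bounds for adaptive LQR.** Simchowitz and Foster (2020) show that order $\sqrt T$ is unavoidable in general. Wang and Janson (2022) remove the logarithms from the upper bound, in probability and given a stabilizing gain. Lale et al. (2022) obtain $\tilde O(\sqrt T)$ without such a gain. For Gaussian noise and a known horizon, Liu (2026) obtains minimax rates for expected regret on compact families with no common stabilizer, even under partial observation. Thus neither the logarithm-free rate nor the removal of matching is new in isolation. To our knowledge, none of these works establishes (2) or studies its price.

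**Worst-case stability and safeguards.** Miller (2017) and Miller and Shahab (2018) prove convolution bounds with constant gain, and deduce robustness results of the kind in Corollary 1. They do not bound LQR regret, and Theorem 3 shows what a constant gain costs. Rantzer (2021) obtains a finite $\ell_2$ gain for finite sets of plants.

The closest precedent for Theorem 2(a) is Lu and Mo (2022). They protect an uncertified gain by switching to a known stabilizing gain at a threshold, with a dwell time, and show that under Gaussian noise the loss decays superexponentially in the threshold. Testing a specification directly on the data is the idea of unfalsified control (Safonov and Tsao, 1997). We know of no earlier version of Theorem 2(b), Theorem 3 or the exponent (3).

## 8 Future work

**The offset.** For Gaussian noise and $\mu>1$, the least offset compatible with a constant gain and square-root regret has order $\sqrt{\ln T}$. We have not found its leading constant.

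**Band-limited exploration.** Our probes are rare impulses. Replacing them with the small sinusoids of Fisher and Annaswamy (2025) would require a different estimator.

**Output feedback.** Sensor noise offers additional ways to imitate another plant, and may change $\kappa$.

## 9 Conclusions

An adaptive LQR controller can have expected regret $O(\sqrt T)$ and remain exponentially stable under all disturbances, with no stabilizing gain and no matching condition. For nondegenerate Gaussian noise and $\mu>1$, the stability constants must then grow with time. Either the offset or the logarithm of the gain must reach order $\sqrt{\ln T}$, and either one suffices. With no offset, the critical constant is $1/\sqrt{2\kappa}$.

## Appendix A

This appendix proves the results of Sections 2 and 3.

### A.1 Proof of Lemma 1

Let $q(s)$ be the left side of (6). Substitute the assumed bounds into one another. Then $\|w_s(\Theta)\|$ receives the coefficient $b^{q(s)}\nu_1^{t-s}$, and $\|x_\tau\|$ receives $b^{q(\tau)}\nu_1^{t-\tau}$. Choose $L$ with $b^{2/L}\le(\nu/\nu_1)^{1/2}$. The claim follows with
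$$C=\sup_{\ell\ge0}b^{6+2\sqrt\ell}(\nu_1/\nu)^{\ell/2}<\infty.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

The input bound follows from compactness. Fix $\Theta\in S$ and write $w_s=w_s(\Theta)$. Call $[\tau,t]$ *quiet* if $\|w_{s+1}\|\le\epsilon\|x_s\|$ for $\tau\le s<t$. We claim that, for a small $\epsilon$ independent of $\Theta$, every quiet interval satisfies
$$\|x_t\|\le C(\lambda/2)^{t-\tau}\|x_\tau\|.\tag{12}$$
If a state in a quiet interval is zero, then $x_t=0$. So assume that none is.

*MRAC.* Let $\vartheta$ correspond to $\Theta$, and put $a_s=\|(\vartheta-\hat\vartheta_s)\phi_s\|/\|\phi_s\|$. The projection in (7) is nonexpansive, so expanding the square gives
$$\|\hat\vartheta_{s+1}-\vartheta\|_F^2\le\|\hat\vartheta_s-\vartheta\|_F^2-a_s^2+\frac{\|B_m^\dagger w_{s+1}\|^2}{\|\phi_s\|^2}.$$
Hence $\sum_sa_s^2\le C+C\epsilon^2(t-\tau)$. Since $a_s\le\epsilon+a_s^2/\epsilon$, we get $\sum_sa_s\le C/\epsilon+C\epsilon(t-\tau)$, with $C$ independent of $\epsilon$. The closed loop is
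$$x_{s+1}=(A_m+B_mK_m)x_s+B_m(\vartheta-\hat\vartheta_s)\phi_s+w_{s+1}.$$
In a norm with $|A_m+B_mK_m|\le\lambda/4$, this gives $|x_{s+1}|\le\frac\lambda4e^{C(a_s+\epsilon)}|x_s|$. Multiplying over $s$ and taking $\epsilon$ small proves (12).

*Switching.* For small $\epsilon$, an index $j$ with $|A+BK_j|_j\le\lambda/4$ is never abandoned in a quiet interval. The number of switches is therefore less than the number of gains. Each switch costs a bounded factor, and every other step contracts the current norm by $\lambda/2$. This proves (12).

If $[\tau,t]$ is not quiet, let $s\in(\tau,t]$ be the last time with $\|w_s\|>\epsilon\|x_{s-1}\|$. Then $\|x_s\|\le C\|x_{s-1}\|+\|w_s\|\le C\|w_s\|$, and (12) applies to $[s,t]$. $\blacksquare$

## Appendix B

This appendix analyzes Algorithm 1. We prove stability, then bound the estimation error, the state and the alarm probability, and finally bound the regret. Let $\hat\Theta_t$ be the estimate in use at time $t$, and let $e_t=\|\hat\Theta_t-\Theta_*\|$.

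### B.1 Proofs of Theorem 1 and Corollary 1

All three modes satisfy $\|u_t\|\le C\|x_t\|$. Therefore
$$\|x_{t+1}\|\le C\|x_t\|+\|w_{t+1}(\Theta)\|\qquad\text{for all }\Theta\in S.\tag{13}$$

Suppose first that $[\tau,t)$ contains no nominal step. Cut it at the starts and ends of probes. An interval of length $\ell$ contains at most $1+\sqrt\ell$ starts and at most $1+\sqrt\ell$ ends, so (6) holds for every $L$. Each piece satisfies the hypothesis of Lemma 1 with $\nu_1=\lambda/2$. For stabilizer pieces this is Proposition 1. For probe pieces it follows from (13), since they last at most $n+1$ steps. Thus $\|x_t\|\le CN_{\tau,t}(\Theta,\lambda)$.

Otherwise let $s$ be the last nominal step in $[\tau,t)$. The first case on $[s+1,t)$, together with (13), gives $\|x_t\|\le C_0N_{s,t}(\Theta,\lambda)$. Here $C_0$ does not depend on $g_t,h_t,L_t$, and we take it at least as large as the preceding constants.

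There was no alarm at $s$, so (11) gives $\|x_s\|\le g_sN_{\tau,s}(\Theta,\lambda)+h_s$. Since $g_t\ge g_s\ge1$ and $h_t\ge h_s$, in both cases
$$\|x_t\|\le C_0g_tN_{\tau,t}(\Theta,\lambda)+C_0h_t.\tag{14}$$
This implies (2). The argument is unchanged if probes are omitted, which proves Theorem 1.

For Corollary 1, let $X=\max_{t\le T}\|x_t\|$ and $\ell=\lceil\ln(4\gamma_T)/\ln(1/\lambda)\rceil$. Given $t\le T$, put $\tau=\max\{0,t-\ell\}$. Then $\|w_s(\Theta_\tau)\|\le W+C\epsilon\ell X$ for $\tau<s\le t$. By (2),
$$\|x_t\|\le\gamma_T\|x_0\|+\frac X4+\gamma_T\frac{W+C\epsilon\ell X}{1-\lambda}+\beta_T.$$
For small $c$, the terms in $X$ sum to at most $X/2$. Maximize over $t$. $\blacksquare$

### B.2 Parameter convergence

**Lemma 2.** *For all $t$ and $y\ge0$, $\mathbb P(e_t\ge y)\le C\exp(-c\sqrt t\,y^2)$.*

*Proof.* Let $G_j=A_*^{j-1}B_*$. For $1\le j\le n+1$,
$$x_{t_i+j}=A_*^jx_{t_i}+\|x_{t_i}\|G_j\xi_i+\sum_{l=1}^jA_*^{j-l}w_{t_i+l}.$$
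Given the history just before $\xi_i$ is drawn, the matrix
$$\frac{x_{t_i+j}\xi_i^\top-\|x_{t_i}\|G_j}{1+\|x_{t_i}\|}$$
therefore has mean zero. Its norm is at most $C\big(1+\sum_{l\le j}\|w_{t_i+l}\|\big)$, so it is conditionally sub-Gaussian with a fixed constant. By Azuma's inequality, the sum of the first $k$ such matrices has norm at least $ky$ with probability at most $Ce^{-cky^2}$.

The terms of the first sum in (8) lie in $[0,1]$. Their conditional means given $\mathcal F_{t_i-1}$ are at least
$$\inf_{z\in\mathbb R^n}\mathbb E\frac{\|z+w_1\|}{1+\|z+w_1\|}.$$
This infimum is positive, because the expectation is continuous in $z$, is positive since $\Sigma_w\ne0$, and tends to one at infinity. By Azuma's inequality again, that sum is at least $ck$ except with probability $e^{-ck}$.

The matrix $[G_1,\dots,G_n]$ has full row rank. Hence (9) is Lipschitz near the true $G_j$, where it equals $\Theta_*$. Passing to a nearest point of $S$ at most doubles the Frobenius error. Since $S$ is bounded, it follows that $e_t\le C\max_j\|\hat G_j-G_j\|$ for all values of the $\hat G_j$.

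Finally, $k\ge c\sqrt t$ probes are complete by any time $t\ge2(n+1)$, and only bounded $y$ need be considered. Smaller $t$ are covered by increasing $C$. $\blacksquare$

### B.3 Bounding the growth of the state

**Lemma 3.**

*(i) There are $\rho\in(\lambda,1)$, $\epsilon>0$, an integer $L_0\ge1$ and a constant $C$, depending only on the design data, with the following property. If $e_s\le\epsilon$ on $[\tau,t)$, then $\|x_t\|\le CN_{\tau,t}(\Theta_*,\rho)$.*

*(ii) For each $\nu>\max\{\mu,\lambda\}$ there are $\epsilon_\nu>0$, $L^{(\nu)}$ and $C_\nu\ge1$ with the following property. If $L_\tau\ge L^{(\nu)}$ and $e_s\le\epsilon_\nu$ on $[\tau,t)$, then $\|x_t\|\le C_\nu N_{\tau,t}(\Theta,\nu)$ for every $\Theta\in S$.*

*Proof.* Cut $[\tau,t)$ at the starts and ends of probes and of maximal guarded intervals. A guarded interval that starts at or after $\tau$ has length at least $L_\tau$. Hence a subinterval of length $\ell$ contains at most $3+2\ell/L_\tau$ guarded endpoints. Adding the probe endpoints and $t$ itself gives (6) with $L=L_\tau$. The gain is constant on each nominal piece.

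For (ii), pick $\nu_1$ with $\max\{\mu,\lambda\}<\nu_1<\nu$. For small $\epsilon_\nu$, the matrices $A+BK_{\hat\Theta}$ with $[A,B],\hat\Theta\in S$ and $\|\hat\Theta-\Theta_*\|\le\epsilon_\nu$ form a compact set with spectral radii below $\nu_1$. So the nominal pieces satisfy the hypothesis of Lemma 1 with a common $b$. The other pieces do too, by Proposition 1 and (13). Lemma 1 now supplies $L^{(\nu)}$ and $C_\nu$.

For (i), pick $\nu_1<\rho<1$ with $\nu_1$ larger than both $\lambda$ and $\max_{\Theta=[A,B]\in S}\operatorname{spr}(A+BK_\Theta)$. Repeat the argument with the compact set of all $A+BK_{\hat\Theta}$ such that $\Theta=[A,B]\in S$, $\hat\Theta\in S$ and $\|\hat\Theta-\Theta\|\le\epsilon$. Let $L_0$ be the resulting $L$, rounded up. $\blacksquare$

**Lemma 4.** *For every $p\ge1$, $\sup_t\mathbb E\|x_t\|^p\le C_p$. Moreover, $\mathbb P(\|x_t\|>y)\le Ce^{-cy^2}+Ce^{-c\sqrt t}$ for all $y\ge0$.*

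*Proof.* The variables $\omega_t=1+\sum_{s=1}^t\rho^{t-s}\|w_s\|$ have uniformly bounded sub-Gaussian norms. By (14) and the caps on $g_t$ and $h_t$, we always have $\|x_t\|\le C(t+1)\omega_t$.

Let $\tau=\lfloor t/2\rfloor$. By Lemma 2 and a union bound, $e_s\le\epsilon$ for all $s\ge\tau$, except on an event of probability at most $Ce^{-c\sqrt t}$. Outside that event, Lemma 3(i) gives
$$\|x_t\|\le C\rho^{t/2}(t+1)\omega_\tau+C\omega_t\le C(\omega_\tau+\omega_t).$$
This proves the tail bound. By Cauchy–Schwarz, the exceptional event contributes at most $C_p(t+1)^pe^{-c\sqrt t}$ to the $p$th moment. $\blacksquare$

### B.4 Bounding the probability of an alarm

**Lemma 5.** *Let Assumption 3(i) hold and let $0<\kappa_1<\kappa$. There is a constant $g_*$ such that, whenever $g_{\lfloor t/2\rfloor}\ge g_*$,*
$$\mathbb P(\text{alarm at }t)\le C\exp(-\kappa_1\ln^2g_t).$$

*Proof.* Let $\kappa(\nu)$ be the expression in (3) with $\nu$ in place of $\mu$. Choose $\nu>\max\{\mu,\lambda\}$ with $\kappa(\nu)>\kappa_1$. Write $g=g_t$ and $\ell=\ln g$, and let $D$ be the largest integer with
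$$C_\nu(\nu/\lambda)^D\le g/2.\tag{15}$$
Then $D=\ell/\ln(\nu/\lambda)+O(1)$. Recall that $g\le t+1$. For large $g_*$ we therefore have $1\le D<\min\{L_t,t/2\}$ and $L_{t-D}\ge L^{(\nu)}$.

Let $\mathcal E$ be the event that $e_s\le\epsilon_\nu$ and $\|x_s\|\le\ell^2$ for all $s\in[t-D,t]$. By Lemmas 2 and 4,
$$\mathbb P(\mathcal E^c)\le CD\big(e^{-c\ell^4}+e^{-c\sqrt t}\big)\le Ce^{-\ell^3}.$$

*An alarm forces $D$ small residuals.* Suppose that $\mathcal E$ holds and that there is an alarm at $t$, so that $\|x_t\|>g\underline N_t$. Let $(\Theta,j)$ attain the minimum in (10).

If $j\le D$, then $\underline N_t=N_{t-j,t}(\Theta,\lambda)$. Lemma 3(ii) and (15) would then give
$$\|x_t\|\le C_\nu(\nu/\lambda)^D\underline N_t\le g\underline N_t/2,$$
a contradiction. Hence $j>D$, and
$$\sum_{i<D}\lambda^i\|w_{t-i}(\Theta)\|\le\|x_t\|/g.\tag{16}$$

Apply Lemma 3(ii) on $[t-D,t)$. With (15) and (16), it gives $\|x_t\|\le C_\nu\nu^D\ell^2+\|x_t\|/2$. We also have $\|x_t\|\le\ell^2$. Inserting the better of these two bounds in (16) yields
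$$\|w_{t-i}(\Theta)\|\le r\lambda^{-i}\quad(0\le i<D),\qquad r=\frac{2C_\nu\ell^2\min\{1,\nu\}^D}{g}.$$

*Small residuals are unlikely.* On $\mathcal E$, the regressors in this window have norm at most $C\ell^2$. Take a deterministic net of $S$ with mesh $r/(C\ell^2)$ and $e^{O(\ell)}$ points. Some net point $\Theta^\circ$ satisfies $\|w_{t-i}(\Theta^\circ)\|\le2r\lambda^{-i}$ for all $i<D$.

For fixed $\Theta^\circ$, we have $w_s(\Theta^\circ)=w_s+(\Theta_*-\Theta^\circ)\phi_{s-1}$, and the second term is $\mathcal F_{s-1}$-measurable. By Assumption 3(i), $w_s$ falls in any given ball of radius $y$ with probability at most $Cy^d$. Successive conditioning and a union bound over the net give
$$\mathbb P(\mathcal E\cap\{\text{alarm at }t\})\le e^{O(\ell)}\prod_{i<D}C(r\lambda^{-i})^d.$$
By the choice of $D$, $\ln r=-D\big(\ln_+\nu+\ln(1/\lambda)\big)+O(\ln\ell)$. The logarithm of the right side is therefore
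$$-dD^2\big(\ln_+\nu+\tfrac12\ln(1/\lambda)\big)+O(\ell\ln\ell)=-\kappa(\nu)\ell^2+O(\ell\ln\ell).$$
Since $\kappa(\nu)>\kappa_1$, the claim follows. $\blacksquare$

### B.5 Proof of Theorem 2

We use (4). By Lemma 4, the boundary terms have bounded expectation and $\mathbb EM_T^2\le CT$. It remains to bound $\sum_{t<T}\mathbb E\|v_t\|^2$.

**Nominal steps.** Here $\|v_t\|\le Ce_t\|x_t\|$. Lemmas 2 and 4 and Cauchy–Schwarz give $\mathbb E[e_t^2\|x_t\|^2]\le C/\sqrt{t+1}$. These steps contribute at most $C\sqrt T$.

**Probe steps.** There are at most $C\sqrt T$ of them. Every step has $\|v_t\|\le C\|x_t\|$, so they also contribute at most $C\sqrt T$.

**Guarded steps.** Let $p_s$ be the probability of an alarm at $s$. By Hölder's inequality and Lemma 4, for any $\eta\in(0,1)$, the steps marked by that alarm contribute at most
$$C_\eta L_s\,p_s^{1-\eta}.\tag{17}$$

In case (a), $L_s=L_0$, and an alarm requires $\|x_s\|>h_s$. By Lemma 4, (17) is at most $Ce^{-c\beta_s^2}+Ce^{-c\sqrt s}$. The second term is summable.

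In case (b), choose $\kappa'<\kappa_2<\kappa_1<\kappa$ and $\eta$ with $(1-\eta)\kappa_1>\kappa_2$. Let $t_*\le\infty$ be the first time at which $g_t\ge g_*$. For $s\ge2t_*$, Lemma 5 bounds (17) by
$$C\exp(-\kappa_2\ln^2g_s)\le C\pi_s+C\exp\big(-\kappa_2\ln^2(s+1)\big).$$
The second term is again summable.

Alarms before $2t_*$ mark only steps before $C(t_*+1)$. By Lemma 4, those steps contribute at most $C\min\{T,t_*+1\}$. For each $t<t_*$, either $t+1<g_*$ or $\gamma_t<C_0g_*$, and the latter implies $\pi_t\ge c$. Hence $\min\{T,t_*\}\le C+C\sum_{t<T}\pi_t$. This proves the bound in expectation.

**The almost sure bound.** If $\sum_t\pi_t<\infty$, the estimates above give $\sum_sp_s<\infty$. By the Borel–Cantelli lemma there are then finitely many alarms. Likewise, Lemmas 2 and 4 give $e_t^2=O(t^{-1/2}\ln t)$ and $\|x_t\|^2=O(\ln t)$ almost surely. Thus $\sum_{t<T}\|v_t\|^2=O(\sqrt T\ln^2T)$ and $U_T=O(T\ln T)$. Now apply (4) and (5). $\blacksquare$

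## Appendix C

This appendix proves Theorem 3. We first show that a surely stable controller must keep departing from $K_*$, and then convert these departures into regret. Put
$$Y_t=\min\{1,\|v_t\|_H^2\},\qquad R_0^2=\frac{2(J_*+1)}{\lambda_{\min}(Q)},\qquad\gamma=\gamma_T,\qquad\beta=\beta_T.$$

### C.1 Forced departures from the optimal gain

**Lemma 6.** *Under the hypotheses of Theorem 3, there are an integer $\Lambda\ge1$ and a number $\underline\pi$, determined by $\gamma$, $\beta$ and the problem data, such that*
$$c\exp(-\kappa'\ln^2\gamma-C\beta^2)\le\underline\pi\le1/\Lambda$$
*and, whenever $s+\Lambda\le T$,*
$$\mathbb E\Big[\sum_{t=s}^{s+\Lambda-1}Y_t\,\Big|\,\mathcal F_s\Big]\ge\Lambda\underline\pi\,\mathbf 1_{\{\|x_s\|\le R_0\}}.\tag{18}$$

*Proof.* Let $\Theta'=[A',B']$ attain the maximum in (3). Put $F'=A'+B'K_*$ and $F_*=A_*+B_*K_*$. By controllability, there is a gain $K_0$ for which $Z=A_*+B_*K_0$ satisfies $Z^n=0$. By Assumption 3(ii), the columns of $F'-F_*$ and of $Z-F_*$ lie in $V$.

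Choose an eigenpair $F'p=\zeta p$ with $|\zeta|=\mu$, taking $p$ real if $\zeta$ is real. For $r>0$, set $\bar x_i=r\operatorname{Re}(\zeta^ip)$. Then $\bar x_{i+1}=F'\bar x_i$ and $cr\mu^i\le\|\bar x_i\|\le Cr\mu^i$. When $\zeta$ is not real, the lower bound holds because $\operatorname{Re}p$ and $\operatorname{Im}p$ are linearly independent.

*The scenario.* Suppose that $\|x_s\|\le R_0$. To each of the next $\Lambda=D_0+n+D$ steps we assign a tolerance $\delta_t$ and an $\mathcal F_t$-measurable target $\bar w_t\in V$. Step $t$ *succeeds* if $\|v_t\|\le\delta_t$ and $\|w_{t+1}-\bar w_t\|\le\delta_t$. The parameters $\epsilon$, $r$ and $D$ are chosen below.

- The first $D_0$ steps have target $0$ and tolerance $\epsilon$. Since $F_*$ is stable, we can choose $D_0=D_0(\epsilon)$ so that their success implies $\|x_{s+D_0}\|\le C\epsilon$, with $C$ independent of $\epsilon$.
- Put $z_i=x_{s+D_0+i}-\bar x_i$. For $0\le i<n+D$, step $s+D_0+i$ has tolerance $r\lambda^i$ and target $(F'-F_*)\bar x_i+(Z-F_*)z_i$.

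As long as the steps succeed, the identity $x_{t+1}=F_*x_t+B_*v_t+w_{t+1}$ gives $\|z_{i+1}-Zz_i\|\le Cr\lambda^i$. Since $Z^n=0$,
$$\|z_i\|\le C(\epsilon+r)\quad(i<n),\qquad\|z_i\|\le Cr\lambda^i\quad(i\ge n).\tag{19}$$
In particular, the target ball at index $i$ lies within distance $C(\epsilon+r\mu^i)$ of the origin.

*The scenario cannot be completed.* Suppose that all steps succeed, and let $\tau=s+D_0+n$. For $i\ge n$, the disturbance that explains step $s+D_0+i$ under $\Theta'$ is $z_{i+1}-F'z_i-B'v_{s+D_0+i}$. By (19), its norm is at most $Cr\lambda^i$. Also $\|x_\tau\|\le Cr$. Hence, for constants $c_1,C_1$ independent of $\epsilon$, $r$ and $D$,
$$N_{\tau,\tau+D}(\Theta',\lambda)\le C_1(D+1)r\lambda^D,\qquad\|x_{\tau+D}\|\ge c_1r\mu^D-C_1r\lambda^D.$$

Let $D$ be the least positive integer with $c_1\mu^D\ge2C_1\gamma(D+2)\lambda^D$. Then
$$D=(1+o(1))\frac{\ln\gamma}{\ln(\mu/\lambda)}\qquad\text{as }\gamma\to\infty,\tag{20}$$
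and (2), applied to $\Theta'$, forces $c_1r\mu^D\le2\beta$. We choose $r$ so that this is false.

- If $\beta=0$, take $r=\epsilon\min\{1,\mu^{-D}\}$. All target balls then lie within distance $C\epsilon$ of the origin. Fix $\epsilon$ so small that the density is bounded below there.
- Otherwise the noise is Gaussian and $\mu>1$. Take $\epsilon=1$ and $r=(1+2\beta/c_1)\mu^{-D}$. On the target ball at index $i$, the density is at least $c\exp(-Cr^2\mu^{2i})$. Moreover, $\sum_{i<n+D}r^2\mu^{2i}\le C(1+\beta^2)$.

*The probability of a departure.* Given that the earlier steps succeeded, the noise hits its target with conditional probability at least a deterministic number $q_t\in(0,1]$. We take $q_t$ to be the $d$-dimensional volume of the target ball times the density bound above. In both cases $r\ge c\min\{1,\mu^{-D}\}$, so
$$\ln\prod_tq_t\ge-dD^2\big(\ln_+\mu+\tfrac12\ln(1/\lambda)\big)-CD-C\beta^2.\tag{21}$$

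Let $\mathcal E_j$ be the event that either the first $j$ steps succeed, or the first failure among them has $\|v_t\|>\delta_t$. On $\mathcal E_j$, the event $\mathcal E_{j+1}$ can fail only if the first $j$ steps succeeded and the next noise misses its target. Therefore $\mathbb P(\mathcal E_\Lambda\mid\mathcal F_s)\ge\prod_tq_t$.

Complete success is impossible, so on $\mathcal E_\Lambda$ some step has $\|v_t\|>\delta_t\ge e^{-CD}$. Thus (18) holds with
$$\Lambda\underline\pi=\min\{1,\lambda_{\min}(H)e^{-2CD}\}\prod_tq_t\le1.$$
The lower bound on $\underline\pi$ follows from (20), (21) and $\kappa'>\kappa$. $\blacksquare$

### C.2 Proof of Theorem 3

**The bound in expectation.** We may assume that $\mathbb E\,\mathrm{Regret}(T)\le T$. By Markov's inequality and the choice of $R_0$, we then have $\sum_{s<T}\mathbb P(\|x_s\|\le R_0)\ge T/2$. Summing (18) over $0\le s\le T-\Lambda$ gives
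$$\sum_{t<T}\mathbb EY_t\ge\underline\pi(T/2-\Lambda)\ge\underline\pi T/2-1.$$

It remains to handle the terminal term in (4). Let $s<T$ be the last time with $\mathbb E[x_s^\top Qx_s]\le J_*+1$, and let $s=0$ if there is none. Then $\mathbb E[x_s^\top P_*x_s]\le C$. Step $s$ adds at least $-J_*$ to the expected regret, and each later step adds at least $1$. Applying (4) at time $s$ gives
$$\mathbb E\,\mathrm{Regret}(T)\ge\sum_{t<s}\mathbb E\|v_t\|_H^2+(T-s)-C\ge\sum_{t<T}\mathbb EY_t-C.\tag{22}$$
This proves the first claim.

**The almost sure bound.** With constant gain and offset, (18) holds for all $s$. Let $W_s=\sum_{t=s}^{s+\Lambda-1}Y_t$. Along each residue class modulo $\Lambda$, the variables $W_s-\mathbb E[W_s\mid\mathcal F_s]$ are bounded martingale differences. By the strong law, almost surely,
$$\sum_{t<T}Y_t\ge\underline\pi\,\#\{s<T:\|x_s\|\le R_0\}-o(T).$$
The argument for (22), with $s$ now chosen along the sample path, gives
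$$\mathrm{Regret}(T)\ge\sum_{t<T}Y_t-C-\max_{s\le T}|M_s|.$$

Consider the horizons $T$ with $\mathrm{Regret}(T)\le T$. For these, at least $T/2$ of the states satisfy $\|x_s\|\le R_0$, and $U_T\le CT$. By (5), the last term above is then $o(T)$. So along these horizons, $\mathrm{Regret}(T)\ge\underline\pi T/2-o(T)$. At all other horizons, $\mathrm{Regret}(T)>T$. Hence $\liminf_T\mathrm{Regret}(T)/T\ge\underline\pi/2$. $\blacksquare$
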